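# A Sharp Threshold for Networks of Linear Reward-Penalty Automata with $a=1$ and Small $b$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each vertex of a graph with $N$ vertices and degrees at most $\Delta$ carries an $r$-action automaton, which is penalized whenever a neighbor chooses the same action. All automata use the linear reward-penalty scheme with reward parameter $a=1$ and penalty parameter $b$. We define a critical value $\theta_c(b)$ of the load $\Delta/(r-1)$ by an explicit series. For every $b\in(0,1)$ and every fixed load above $\theta_c$, convergence on the complete graph from the uniform start takes time exponential in $N$. For sufficiently small $b$, a fixed load below $\theta_c$ and $r\ge\Delta/\theta_c+2$, it takes $O(\log N)$ steps on every graph of bounded independence, including complete graphs and unit disk graphs. The critical fraction of spare actions is $1-\theta_c=\exp(-(\pi^2/6+o(1))/b)$. On arbitrary graphs we prove logarithmic convergence for loads up to $1-30b$.

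---

An environment is called *ideal* if one of the actions is never penalized. Ünsal studied a single automaton in such an environment under the linear reward-penalty scheme $L_{R-P}$ with unequal parameters. He gave a convergence argument for $a>b$, and left open the exact boundary of the region in which his simulations failed to converge [Ünsal97].

In applications such as lane selection or radio channel selection, the environment consists of other automata. Suppose that neighbors are penalized for choosing the same action, and that there are more actions than neighbors. Every automaton then has a penalty-free action at every step. However, its search for that action disturbs its neighbors, whose searches disturb theirs.

The scheme $L_{R-P}$ with $a=1$ is used in this setting under the name *communication-free learning* [Leith06, Duffy13], and for scheduling time slots under the name L-MAC [Fang13]. It performs well in simulations, but the published bounds on its convergence time are exponential in the size of the network [Duffy08, Duffy13]. We prove three results about it:

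- On every graph, a fraction $30b$ of spare actions gives logarithmic convergence time (Theorem 1).
- On graphs of bounded independence, for small $b$, the fraction can be lowered to an explicit critical value that is exponentially small in $1/b$ (Theorem 2).
- With a smaller fraction than this, the complete graph needs exponential time (Theorem 3).

Section 1 describes the scheme and states the theorems. Sections 2 and 3 contain the proofs. The last section discusses the assumptions and compares the results with those for other schemes.

## 1 A Linear Reinforcement Scheme in a Network: $L_{R-P}$ with $a=1$

Consider a graph on $N$ automata with degrees at most $\Delta\ge1$. Each automaton has $r\ge\Delta+1$ actions. Let $0<b<1$, and write

$$q=1-b,\qquad R=r-1,\qquad \theta=\Delta/R,\qquad \sigma=1-\theta,\qquad \pi_j=1-q^j .$$

We call $\theta$ the *load*. At each step, all automata draw their actions independently from their probability vectors. An automaton is penalized if a neighbor has drawn the same action, and is rewarded otherwise. After drawing action $i$, it updates its vector as follows:

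$$\begin{aligned}&\text{reward:}&&p_i\leftarrow1,&&p_k\leftarrow0&&(k\ne i),\\&\text{penalty:}&&p_i\leftarrow qp_i,&&p_k\leftarrow qp_k+b/R&&(k\ne i).\end{aligned}\tag{1}$$

Let $\tau$ be the first step at which nobody is penalized. From then on, every automaton follows a pure strategy and is never penalized.

The *home* $x_v$ of automaton $v$ is its last rewarded action. Its *age* $j_v$ is the number of penalties it has received since. By induction on (1), its probability vector has the form

$$q^{j_v}e_{x_v}+\pi_{j_v}\nu_v,\qquad \nu_v(i)\le1/R\ \text{ for all } i, \tag{2}$$

where $e_x$ is a unit vector and $\nu_v$ is a probability vector. The *uniform start* is the case $j_v=\infty$, with uniform $\nu_v$ and arbitrary homes.

We may therefore say that $v$ *stays*, that is, plays its home, with probability $q^{j_v}$. With the remaining probability $z_v=\pi_{j_v}$ it *explores*, that is, draws from $\nu_v$. The numbers $1/R-\nu_v(i)$ are nonnegative and sum to $1/R$. Hence

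$$\sum_i\nu_v(i)f(i)\ge\frac1R\Big(\sum_if(i)-1\Big)\qquad\text{whenever }0\le f\le1. \tag{3}$$

A *rival* of $v$ is a neighbor with the same home. An action is *free* for $v$ if it is the home of no neighbor. We put

$$Z=\sum_vz_v,\qquad h_v=\frac1R\sum_{u\sim v}z_u,\qquad Y_v=\sum_{u\text{ rival of }v}q^{j_u}.$$

Note that $\sum_vh_v\le\theta Z$.

### 1.1 Function $S$ and the Critical Load

Let $\varphi_n=\pi_1\cdots\pi_n$ and $\varphi=\lim\varphi_n>0$. Define

$$S(\theta)=\sum_{n\ge1}\theta^n\prod_{j=1}^n\big(1-(1-b)^j\big). \tag{4}$$

The function $S$ increases from $0$ to $\infty$ on $[0,1)$, and $S(1/2)\le1$. The *critical load* $\theta_c\in[1/2,1)$ is the solution of $S(\theta_c)=1$. We write $\sigma_c=1-\theta_c$.

The series has a simple interpretation. After one penalty, an automaton surrounded by $\Delta$ distinct homes makes $n$ unsuccessful explorations in a row with probability about $\theta^n\varphi_n$. Thus $S$ is about the mean number of neighbors that it disturbs.

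**Lemma 1.** *As $b\to0$, we have $\sigma_c=(1+O(b))\varphi$ and $b\ln\varphi\to-\pi^2/6$. For all $b$ and all $\theta\in[0,1)$,*

$$(1-\theta)\,|S(\theta)-1|\ge\kappa\,|\theta-\theta_c|,\qquad \kappa=\varphi/\sigma_c, \tag{5}$$

*and $\kappa$ is bounded below by an absolute positive constant.*

*Proof.* Since $\varphi_k-\varphi_{k+1}=q^{k+1}\varphi_k$, we have $\sum_n(\varphi_n-\varphi)=\sum_kkq^{k+1}\varphi_k$. For small $b$, we have $\pi_1=b$ and $\pi_j\le2/3$ for $j\le1/b$, so this sum is $O(b)$. The equation $S(\theta_c)=1$ gives $\varphi\theta_c/\sigma_c=1-O(b)$. As $\varphi\le b$, the first claim follows. The second follows by dominated convergence from $-\ln\varphi=\sum_{m\ge1}q^m/(m\pi_m)$.

Since $\varphi_n\ge\varphi$, we have $|S(\theta)-S(\theta_c)|\ge\varphi\,|\theta/(1-\theta)-\theta_c/\sigma_c|$, which is (5). Finally, $\kappa\to1$ as $b\to0$, while $\kappa\ge\varphi$ and $\varphi$ increases with $b$. ∎

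For $0<\theta<1$ we will also need

$$G(j)=\sigma\sum_{n\ge1}\theta^{n-1}\pi_j\pi_{j+1}\cdots\pi_{j+n-1}.$$

This function increases from $G(0)=0$ to $G(\infty)=1$, and satisfies

$$G(j)=\pi_j\big(\sigma+\theta G(j+1)\big),\qquad \theta G(1)=\sigma S(\theta),\qquad 1-q^j/b\le G(j)\le\pi_j. \tag{6}$$

### 1.2 Conditions for Fast and Slow Convergence

A graph has *independence bound* $\alpha$ if no ball of radius 3 contains more than $\alpha$ pairwise nonadjacent vertices. Such graphs are a standard model of wireless interference [Schneider10]. Complete graphs have bound 1, and unit disk graphs have bound 49, whatever their degrees.

**Theorem 1.** *Suppose $\theta\le1-30b$, and let $\delta=(1-\theta)/30$. On every graph, from every initial state of the form (2),*

$$P(\tau>t)\le\frac{3N}{\delta b}\exp\!\big(-\delta b^3t/8\big),\qquad t\ge1. \tag{7}$$

**Theorem 2.** *For every $\alpha$ there is $b_0(\alpha)>0$ with the following property. Suppose $b\le b_0(\alpha)$ and $r\ge\Delta/\theta_c+2$. On every graph with independence bound $\alpha$, from every initial state of the form (2), inequality (7) holds with $\delta=(\theta_c-\theta)/30$.*

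**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $b\in(0,1)$, on the complete graph with load $\theta=(N-1)/(r-1)\in(\theta_c,1]$, from the uniform start,*

$$P(\tau\le t)\le2t\exp\!\Big(-c\,\frac{(\theta-\theta_c)^3}{(1-\theta_c)^2}\,N\Big),\qquad t\ge1.$$

Theorems 1 and 2 allow any state left by an earlier run on a different graph. They therefore also bound the time needed to recover from a change in the environment.

The estimates are uniform in $b$. Together with Lemma 1, they locate the critical penalty parameter when only a few actions are spare.

**Corollary.** *Let $r=\Delta+3$ and $b=\beta/\ln\Delta$, where $\alpha$ and $\beta>0$ are fixed and $\Delta\to\infty$.*

- *If $\beta<\pi^2/6$, then on every graph with independence bound $\alpha$ we have $\tau=O(\Delta\ln^3\!\Delta\,\ln(N\Delta))$ with probability tending to 1.*
- *If $\beta>\pi^2/6$, then on $K_{\Delta+1}$, from the uniform start, we have $\tau\ge\exp(\Delta^{\varepsilon})$ with probability tending to 1, for some $\varepsilon=\varepsilon(\beta)>0$.*

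Indeed, $\sigma_c=\Delta^{-\pi^2/(6\beta)+o(1)}$, while $\sigma=2/(\Delta+2)$.

## 2 Proof of Convergence below the Critical Load

A prime denotes the value of a quantity after one step. One-step expectations are conditional on the past.

Throughout this section $\Delta\le R-1$, so $(1-1/R)^\Delta\ge1/3$. For every action $i$,

$$P(\text{no neighbor of }v\text{ explores and draws }i)\ge\max(1-h_v,\,1/3). \tag{8}$$

### 2.1 A Stability Lemma

We attach labels to the automata for the purposes of the analysis. Initially all are *troubled*. At time 0 and at the end of each step we apply the following rule.

> **Promotion.** An automaton of age 0 with $Y_v\le b^2$ becomes *calm*.

The other labeling rules will keep $Y_v\le b^2$ for calm automata.

**Lemma 2.** *Let $\Phi=\sum_vV_v+\Psi$, where $0\le V_v\le2$, and $V_v=Y_v/b$ for calm automata of age 0. Suppose $\Psi\ge0$, with $\Psi=0$ initially. If, for some $0<\delta\le1$, every step satisfies*

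$$E\Phi'-\Phi\le-\delta Z-\delta b^3\Psi, \tag{9}$$

*then (7) holds.*

*Proof.* We first check that $V_v\le4b^{-3}(z_v+Ez_v')$. At positive age this follows from $z_v\ge b$. At age 0, some rival stays with probability at least $1-e^{-Y_v}$, so $Ez_v'\ge b\min(Y_v,1)/2$. This covers both the calm case and the case $Y_v>b^2$.

Two applications of (9) now give $E\Phi(t+2)\le(1-\delta b^3/4)E\Phi(t)$. Hence $E\Phi(t)\le3Ne^{-\delta b^3t/8}$. Also, (9) implies $\delta Z\le\Phi$, and $\tau>t$ implies $Z(t)\ge b$. Markov's inequality gives (7). ∎

### 2.2 Proof of Theorem 1

We treat this case first because it shows the accounting in its simplest form. A calm automaton becomes troubled if it explores or if a rival stays. Promotion is applied afterwards. Take $\Psi=0$, and give troubled automata the value $V_v=1$. For calm automata let

$$V_v=g(j_v)+Y_v/b,\qquad g(0)=0,\qquad g(j)=\min\big(1,\,3b(j+2)\big)\quad(j\ge1).$$

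A rival stays with probability at most $Y_v$. While $v$ stays, no neighbor is rewarded on $x_v$, so $Y_v'/b\le Y_v/b-Y_v$. Thus the decay of $Y_v/b$ pays for the possibility that a rival stays.

An exploring automaton is rewarded on a free action with probability at least $\sigma/3$, by (2) and (8). Its value then becomes 0, and otherwise it is at most 1. For $j\ge1$,

$$\pi_j+\tfrac23q^jg(j+1)\le g(j).$$

So the expected change in $V_v$ is at most $-\sigma z_v/3$, except for calm automata of age 0. For these it is at most $g(1)h_v\le9bh_v$. Summing,

$$E\Phi'-\Phi\le-(\sigma/3-9b)Z\le-\sigma Z/30,$$

and Lemma 2 applies. ∎

### 2.3 A Lyapunov Function for Theorem 2

By Theorem 1, we may assume $\sigma<30b$. Since $\sigma\ge1/R$, this gives $R>1/(30b)$. For the rest of Section 2, $b$ is sufficiently small, and $C$ denotes constants that depend only on $\alpha$. Put

$$J=\lceil2b^{-1}\ln(1/b)\rceil,\qquad \lambda=b^{2/3},\qquad \gamma=1/\ln^2(1/b).$$

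Then $q^J\le b^2$ and $G(J)\ge1-b$.

The function $G$ accounts for isolated disturbances. The difficulty is that an explorer can take the home of a calm automaton that is itself exploring. We will offset this loss by a gain: an explorer that takes the home of a single neighbor keeps it with probability at least of order $\lambda$. To record this gain we add a third label, *hopeful*, which carries a clock $k\in\{1,\dots,J\}$.

After each step the labels are updated in the following order.

1. Suppose $v$ explored and was rewarded. It becomes calm, hopeful with clock 1, or troubled, according as its action was the home of zero, one, or several neighbors.
2. Suppose rule 1 does not apply to $v$. If $v$ was calm, it remains calm unless a rival stayed or a neighbor was rewarded on $x_v$. If $v$ was hopeful with clock $k<J$ and stayed, its clock becomes $k+1$. In all other cases $v$ is troubled.
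3. Promotion is applied.

These rules have two consequences. First, adjacent calm automata have different homes. Second, a hopeful automaton with clock $k$ has at most one rival, and that rival has age at least $k$. The second holds because no neighbor can be rewarded on $x_v$ while $v$ stays.

Define

$$V_v=\begin{cases}G(j_v)+Y_v/b,&v\text{ calm},\\[2pt]1-H(k,j_v)/4,&v\text{ hopeful with clock }k,\\[2pt]1,&v\text{ troubled},\end{cases}\tag{10}$$

where $H$ is given by the next lemma. Promotion never increases $V_v$.

**Lemma 3.** *There is a function $H$ with values in $[0,1]$ such that $H(1,0)\ge4\lambda$ and, for every hopeful $v$,*

$$q^{j_v}E[\,1-V_v'\mid v\text{ stays}\,]\ge1-V_v-Cb^{0.9}h_v^2. \tag{11}$$

*Proof.* Let $v$ have clock $k$ and age $j$. Given that it stays, it is rewarded with probability at least

$$\pi_k\max(1-h_v-1/R,\;1/3). \tag{12}$$

When $h_v\le1/40$, this is at least $\rho_k:=0.95\,\pi_k$.

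*Construction.* Let $k_0=\lceil b^{-1/2}\rceil$. Put $A_k=1/\rho_k$ for $k\ge k_0$, and $A_k=A_{k_0}+k_0-k$ for $k<k_0$. Define

$$B_k=\sum_{i=k}^{J-1}(A_i-1),\qquad \Lambda(k,j)=q^{A_kj+B_k}.$$

We have $A_k\ge1+(1-\rho_k)A_{k+1}$. By Jensen's inequality, for $k<J$,

$$q^j\big[\rho_k\Lambda(k+1,0)+(1-\rho_k)\Lambda(k+1,j+1)\big]\ge\Lambda(k,j). \tag{13}$$

For $i\le k_0$, the number $A_i$ is of order $b^{-1/2}$. For $i\ge k_0$, we have $A_i-1=(q^i/\pi_i+0.05)/0.95$. Comparison with an integral gives

$$\ln(1/q)\sum_{i=k}^{J-1}q^i/\pi_i=\ln(1/\pi_k)+O(1),\qquad k_0\le k\le J.$$

Since $(0.5+0.1)/0.95<0.64$, it follows that

$$q^{B_1}\ge b^{0.64},\qquad A_kq^{B_k}\le C,\qquad A_k\rho_k\le C. \tag{14}$$

Call $(k,j)$ *exceptional* if $j\ge b^{-0.1}A_k$. Consider the chain that moves from $(k,j)$ to $(k+1,0)$ with probability $\pi_k/3$, and to $(k+1,j+1)$ otherwise, stopping at clock $J$. Let $Q(k,j)$ be its probability of visiting an exceptional state, including the initial one. This probability is nondecreasing in $j$.

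From $(1,0)$, an exceptional state at clock $k$ requires $\ell=\lceil b^{-0.1}A_k\rceil<k$ consecutive steps without a reset. This forces $k>k_0$. By concavity of $i\mapsto\pi_i$, we have $\sum_{i=k-\ell}^{k-1}\pi_i\ge\ell\pi_k/2$. Therefore $Q(1,0)\le J\exp(-b^{-0.1}/6)$.

Set $H=\max(\Lambda-Q,0)$. Then $H(1,0)\ge4\lambda$ by (14).

*Verification of (11).* If $k=J$, a reward leads to promotion. The left side of (11) is then at least $q^j(1-b)\pi_J/3\ge q^j/4\ge H(J,j)/4$.

Let $k<J$. We may assume $H(k,j)>0$, so the state is not exceptional. By (12), the expected next value of $Q$, given that $v$ stays, is at most $Q(k,j)$. If $h_v\le1/40$, then (13) gives (11) without the error term.

If $h_v>1/40$, replacing $\rho_k$ by the true reward probability lowers the left side of (13) by at most

$$\rho_k\big[\Lambda(k+1,0)-\Lambda(k+1,j+1)\big]\le\rho_k\,q^{B_{k+1}}\,bA_{k+1}(j+1)\le Cb^{0.9}.$$

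Here we used (14) and $j<b^{-0.1}A_k$. Since $h_v>1/40$, this loss is at most $Cb^{0.9}h_v^2$. ∎

### 2.4 Expected Change of the Values

Call a calm automaton *young* if $1\le j_v<J$. Let $j_1=\lfloor1/b\rfloor$, and define

$$w(j)=b\,(26/25)^j\quad(1\le j\le j_1),\qquad w(j)=w(j_1)(1-\gamma)^{j-j_1}\quad(j_1<j\le J).$$

Since $\gamma J=o(1/b)$, we have $w(j)\ge1$ for $j_1\le j\le J$. Thus $w(j)\ge w(1)$ and $\pi_j\le25w(j)$ for all $1\le j\le J$. Put $W_v=w(j_v)$ for young automata, and $W_v=0$ for all others.

**Lemma 4.** *For every $v$,*

$$EV_v'-V_v\le-\sigma z_v+G(1)h_v-\frac\lambda4z_vh_v+\frac{\lambda z_v}{3R}+150\,W_vh_v+Cb^{0.9}h_v^2. \tag{15}$$

*Proof.* Call a neighbor of $v$ *sole* if no other neighbor of $v$ has the same home. Let $n_2$ be the number of neighbors that are not sole. The neighbors have at most $\Delta-n_2/2$ distinct homes.

Given that $v$ explores, let $P_0$ be the probability that it is rewarded on a free action. Let $P_1$ be the probability that it is rewarded on the home of a sole neighbor. By (2), (3), (8) and $(1-1/R)^\Delta\ge1/3$,

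$$P_0\ge\sigma(1-h_v)+\frac{n_2}{6R},\qquad P_1\ge\frac1{3R}\Big(\sum_{u\text{ sole}}z_u-1\Big). \tag{16}$$

In the first event $V_v'=0$, and in the second $V_v'\le1-\lambda$. For $1-b\le f\le1$, (16) gives

$$fP_0+\lambda P_1\ge f\sigma-\sigma h_v+\frac\lambda3\Big(h_v-\frac1R\Big). \tag{17}$$

*Troubled and hopeful automata.* Given exploration, the expected new value is at most $1-P_0-\lambda P_1$. Now (15) follows from (17) with $f=1$, Lemma 3, and $\sigma<30b\le\lambda/12$.

*Calm automata.* As in Section 2.2, the decay of $Y_v/b$ pays for the event that a rival stays. Put $j=j_v$ and $f=G(j+1)$. If $v$ stays, it is penalized by an explorer with probability at most $h_v$.

If $v$ explores, there are two further ways for it to lose its label. It may be rewarded on a neighbor's home, which requires that neighbor to explore. Or a neighbor may explore and draw $x_v$. Each event has probability at most $h_v$. Hence

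$$EV_v'-V_v\le q^jh_vf+z_v\big[f-fP_0-\lambda P_1+2(1-f)h_v\big]-G(j).$$

We substitute $G(j)=z_v(\sigma+\theta f)$ and distinguish three cases.

- For $j=0$, the right side is $G(1)h_v$.
- For $j\ge J$, we have $1-f\le b$ and $q^j\le2b^2z_v$. Inequality (17) gives (15).
- For young $v$, we have $f\le\pi_{j+1}\le2z_v$. By (16), the right side is at most $-\sigma z_v+5z_vh_v$. Since $z_v\le25W_v$, this also gives (15). ∎

### 2.5 The Quadratic Term

We now use the independence bound, together with the following form of a known theorem.

**Theorem [Motzkin65].** *If a graph has no independent set of size greater than $\alpha$, then for all $y\ge0$,*

$$\Big(\sum_vy_v\Big)^2\le\alpha\Big(\sum_vy_v^2+\sum_v\sum_{u\sim v}y_uy_v\Big).$$

Choose a maximal independent set of centers, and assign every other vertex to an adjacent center. This partitions the graph into *cells* of size at most $\Delta+1\le R$. The neighbors of the vertices of a cell lie in at most $\alpha$ cells. Define the seminorm

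$$\|y\|^2=\frac1R\sum_{\text{cells }K}\Big(\sum_{v\in K}y_v\Big)^2 .$$

The Cauchy–Schwarz inequality gives

$$\sum_vW_vh_v\le C\|W\|\,\|z\|,\qquad \|h\|\le C\|z\|,\qquad \sum_vh_v^2\le C\|z\|^2. \tag{18}$$

The theorem above, applied in each cell, gives

$$\sum_vz_vh_v\ge\|z\|^2/\alpha-Z/R. \tag{19}$$

**Lemma 5.** *For a suitable constant $C_1=C_1(\alpha)$, the function*

$$\Psi=\frac1b\Big(\|W\|^2+\frac{2C_1}{\gamma R}\sum_vW_v^2\Big)$$

*satisfies*

$$E\Psi'-\Psi\le-\frac\gamma2\Psi+\frac{Cb}\gamma\Big(\|z\|^2+\frac ZR\Big). \tag{20}$$

*Proof.* For calm $v$ of age less than $J$, let $F_v$ be the event that $v$ stays and no neighbor explores and draws $x_v$. Put $X_v=w(j_v+1)\mathbf 1_{F_v^c}$. For all other $v$, put $X_v=0$. Then $0\le W_v'\le X_v$.

For $1\le j_v<j_1$ we have $q^{j_v}\ge1/3$, so $P(F_v^c)\le8/9$ by (8). Note that $(8/9)(26/25)^2<0.97$. For $j_v\ge j_1$ we have $X_v\le(1-\gamma)W_v$. At age 0 we have $P(F_v^c)\le h_v$. In every case,

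$$EX_v\le(1-\gamma)W_v+2bh_v,\qquad EX_v^2\le(1-\gamma)W_v^2+4b^2h_v. \tag{21}$$

We next bound the covariances within a cell. Calm automata with a common home are pairwise nonadjacent, so a cell contains at most $\alpha$ of them. Pairs with a common home, including the diagonal pairs, therefore contribute at most $\alpha\sum_vEX_v^2$ in total.

Suppose $x_u\ne x_v$. Each of $F_u$ and $F_v$ is an intersection of conditions on individual automata, which act independently. A third automaton cannot draw both $x_u$ and $x_v$, so the two conditions on it are nonpositively correlated. Thus $\operatorname{Cov}(X_u,X_v)\le0$ if $u$ and $v$ are nonadjacent.

If they are adjacent, $P(F_u)P(F_v)$ has two additional factors, which are at least $1-z_u/R$ and $1-z_v/R$. Therefore

$$\operatorname{Cov}(X_u,X_v)\le w(j_u+1)\,w(j_v+1)\,\frac{z_u+z_v}R\le\frac CR\,(W_u^2+W_v^2).$$

The last step uses $w(j)\ge w(1)$, and the fact that $z_u+z_v=0$ when both ages are 0.

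By (18) and (21),

$$\|EX\|^2\le\big((1-\gamma)\|W\|+Cb\|z\|\big)^2\le(1-\gamma)\|W\|^2+\frac{Cb^2}\gamma\|z\|^2 .$$

Adding the covariances, we obtain, for a suitable $C_1$,

$$E\|W'\|^2\le(1-\gamma)\|W\|^2+\frac{Cb^2}\gamma\|z\|^2+\frac{C_1}R\Big(\sum_vW_v^2+b^2Z\Big).$$

Inequality (21) also gives $E\sum_vW_v'^2\le(1-\gamma)\sum_vW_v^2+4b^2Z$. These two estimates imply (20). ∎

### 2.6 Completion of the Proof of Theorem 2

Let $\Phi=\sum_vV_v+\Psi$. Initially no automaton is young, so $\Psi=0$. By (6), the first two terms on the right of (15) sum to at most $-\sigma(1-S(\theta))Z$. By (18),

$$150\sum_vW_vh_v\le\frac\gamma{4b}\|W\|^2+\frac{Cb}\gamma\|z\|^2 .$$

Summing (15) over $v$, and using (18)–(20), we get

$$E\Phi'-\Phi\le-\Big[\sigma\big(1-S(\theta)\big)-\frac{\lambda+Cb/\gamma}R\Big]Z-\Big[\frac\lambda{4\alpha}-Cb^{0.9}-\frac{Cb}\gamma\Big]\|z\|^2-\frac\gamma4\Psi .$$

The second bracket is positive for small $b$, because $\lambda=b^{2/3}$.

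For the first bracket, Lemma 1 gives $\sigma(1-S(\theta))\ge(\theta_c-\theta)/2$. The assumption $R\ge\Delta/\theta_c+1$ gives $\theta_c-\theta\ge1/(2R)$. The first bracket is therefore at least $(\theta_c-\theta)/4$ for small $b$.

Thus (9) holds with $\delta=(\theta_c-\theta)/30$, and Lemma 2 proves the theorem. ∎

## 3 Proof of Slow Convergence above the Critical Load

We now prove Theorem 3. We use a product over the automata, as in the usual estimate of the extinction probability of a branching process. In this section $c$ denotes small absolute constants.

Put $\eta=\theta-\theta_c$, $\theta_1=\theta_c+\eta/2$ and $\sigma_1=1-\theta_1$. Then $\sigma_c/2\le\sigma_1\le\sigma_c\le1/2$ and $R\le2N$. Let $G$ be the function in (6) *for the load $\theta_1$*. Let $\varepsilon=c_0\eta/\sigma_c$, where the absolute constant $c_0\le1/100$ is so small that (5) gives

$$\theta_1G(1)\ge\sigma_1(1+100\varepsilon). \tag{22}$$

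In particular $G(1)\ge\sigma_1$. We also have $2\varepsilon\sigma_1\le\eta/2$.

Let $D$ be $N$ minus the number of distinct homes. Define

$$\Phi=\sum_vG(j_v)+\varepsilon D,\qquad \Xi=e^{-\varepsilon^2D}\prod_v\big(1-\varepsilon G(j_v)\big),\qquad m=\varepsilon^2\sigma_1R.$$

Then $\Xi\le e^{-\varepsilon\Phi}$, and $\Xi=1$ from time $\tau$ on. Moreover, $\varepsilon m$ is of order $\eta^3N/\sigma_c^2$. We may assume that $\varepsilon m$ is large, since otherwise the theorem is trivial. Write $f_v=G(j_v+1)$.

### 3.1 The Case $\Phi\le m$

Here $D\le\varepsilon\sigma_1R$ and $Z\le\Phi/G(1)\le\varepsilon^2R$. Put $n_0=2Z+\varepsilon\sigma_1R\le\varepsilon R$. The number $n$ of explorers satisfies $E2^n\le e^Z$. Hence $P(n>n_0)\le2^{-\varepsilon\sigma_1R}\le e^{-cm}$.

Condition on a set of $n\le n_0$ explorers. The staying automata occupy at least $N-D-n$ actions. Reveal the explorers' draws one at a time. For an explorer $v$, consider three events:

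- $B$: it draws an action occupied by a staying automaton.
- $B^*$: it draws such an action, and no earlier explorer has drawn that action.
- $O$: it draws an action that is nobody's home.

Conditionally on the earlier draws, (2) and (3) give

$$P(B)\ge\theta_1-2Z/R,\qquad P(B^*)\ge\theta_1(1-6\varepsilon),\qquad P(O)\le1-\theta+D/R\le\sigma_1 .$$

On $B$, the explorer's age increases. On $B^*$, a staying automaton not counted before is penalized. The number $D$ falls by at most the number of events $O$. Therefore

$$\Xi'\le e^{-\varepsilon^2D}\prod_{v\text{ explores}}(1-\varepsilon f_v\mathbf 1_B)\,(1-\varepsilon G(1)\mathbf 1_{B^*})\,e^{\varepsilon^2\mathbf 1_O}.$$

We have $B^*\subseteq B$ and $B\cap O=\emptyset$. The conditional mean of the factor of $v$ is thus at most

$$1-\varepsilon f_vP(B)-\varepsilon(1-\varepsilon)G(1)P(B^*)+2\varepsilon^2P(O).$$

By (22), this is at most the positive number

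$$1-\varepsilon\big[\sigma_1+\theta_1f_v+10\varepsilon\sigma_1-2f_vZ/R\big].$$

This bound does not depend on the set of explorers. Averaging over that set and using (6),

$$\begin{aligned}E[\Xi';\,n\le n_0]&\le e^{-\varepsilon^2D}\prod_v\Big(1-\varepsilon G(j_v)-10\varepsilon^2\sigma_1z_v+2\varepsilon z_vf_vZ/R\Big)\\&\le\Xi\,\exp\Big(-10\varepsilon^2\sigma_1Z+\frac{4\varepsilon Z}R\sum_vz_vf_v\Big).\end{aligned}$$

Since $\sum_vz_vf_v\le\Phi/\theta_1\le2m$, the exponent is nonpositive. As $\Xi'\le1$ always,

$$E\Xi'\le\Xi+e^{-cm}. \tag{23}$$

### 3.2 The Case $\Phi>m$

We show that $\Phi'\ge cm$ except with probability $e^{-cm}$. We will choose a set $U$ of at most $N/4$ automata from the current state, and reveal the actions outside $U$ first.

If those automata use fewer than $N/2$ distinct actions, at least $N/4$ of them are penalized. Then $\Phi'\ge\sigma_1N/4\ge m$.

Otherwise, an explorer in $U$ draws one of the revealed actions with probability at least $(N/2-1)/R\ge1/5$. We say that it is *blocked*. The members of $U$ act independently. The set $U$ is chosen as follows.

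- Suppose $\sum_vG(j_v)\ge m/2$. Take the $\lfloor N/4\rfloor$ automata with the largest values of $G$; these values sum to at least $m/10$. By (6), $G(j_v)\le2z_vf_v$. Thus $\Phi'$ is at least $\sum_{v\in U}f_v\mathbf 1\{v\text{ explores and is blocked}\}$, a sum of independent variables in $[0,1]$ with mean at least $m/100$.
- Otherwise $\varepsilon D\ge m/2$. There are at least $D/2$ disjoint pairs of automata with a common home. Let $U$ consist of $\lfloor m/(4\varepsilon)\rfloor$ such pairs. Independently for each pair, with probability at least $1/25$, each of its members stays or is blocked. The number of pairs for which this happens is a lower bound on $D'$.

In both cases the Chernoff bound proves the claim. Hence

$$E\Xi'\le2e^{-c\varepsilon m}. \tag{24}$$

At the uniform start, $\Phi\ge N>m$. Inequalities (23) and (24) therefore give

$$P(\tau\le t)\le E\,\Xi(t)\le2t\,e^{-c\varepsilon m}.$$

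This proves Theorem 3. ∎

## 4 Notes on the Assumptions and Comparison with Other Schemes

The proofs use the penalty update only through (2). They therefore also cover the version in [Duffy13] with its two design parameters equal, in which a penalty spreads the mass $b$ over all $r$ actions.

The bound for coloring in [Duffy13] applies whenever a proper coloring exists, and is exponential in $N$. Theorem 3 shows that exponential time does occur, even with more actions than neighbors. At $b=1/2$, for example, the critical load is about $0.73$. Theorems 1 and 2 replace the exponential bound by a logarithmic one in their stated ranges. To our knowledge, neither the critical load nor a subexponential bound for scheme (1) at loads near 1 was previously known.

Polynomial bounds with $\Delta+1$ colors are known for other rules. Checco and Leith obtain $O(N\log N)$ steps by letting satisfied vertices ignore collisions until a scheduled reset [Checco17]. The algorithm analyzed in [Chakrabarty20, Bertschinger20] recolors one conflicting vertex at a time. In scheme (1), all automata move simultaneously, and each reacts to every penalty.

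Three restrictions remain:

- We have treated only $a=1$.
- We have not computed $b_0(\alpha)$, and the proof gives a very small value. We do not claim that Theorem 2 covers the common practical choice $b=0.1$.
- For graphs without an independence bound, the loads between $1-30b$ and $\theta_c$ remain open.

For small $b$, the load $\theta_c$ is the exact threshold on complete graphs. It is also the exact worst-case threshold over all graphs with a given independence bound, although an individual graph may tolerate a higher load.
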